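\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Wc}{\mathcal{W}}

\begin{document}

\title{Blind Reconstruction of Causal States in Polynomial Time\\ for Almost Every Transition Structure}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The CSSR algorithm of Shalizi and Shalizi recovers the causal states of a discrete process if it examines histories long enough to fix the state. For a typical machine with $n$ states, its cost bound is then exponential in a power of $n$. We show that polynomial cost suffices. Fix arbitrary emission probabilities, bounded away from zero, over any fixed alphabet. For all but a vanishing fraction of transition structures, the process can be learned in total variation from one trajectory in polynomial time, however alike its states are. The causal states can be recovered exactly at a cost polynomial in $n$ and in the parameters measuring their separation. The same algorithm is consistent, in linear time, for every finite machine, synchronizable or not. We end by comparing these guarantees with those for state-splitting, spectral and automata-learning methods.
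\end{abstract}

\section{Introduction}

To predict a discrete sequence optimally, one must track its \emph{causal state}, the coarsest summary of the past that is sufficient for the future \cite{CY}. Shalizi and Shalizi \cite{SS} infer these states from a single trajectory. Their algorithm, CSSR, converges when there are finitely many causal states and each is fixed by some word of length at most $\Lambda$. On $N$ symbols from an alphabet of size $k$, its time bound is $O(k^{2\Lambda+1})+O(N)$. Other estimators need no synchronizing words but search over all machines \cite{WF,Wie}, and finding an efficient one is posed as an open problem in \cite{Wie}. Neither approach gives a polynomial bound for a typical $n$-state machine, where $\Lambda$ exceeds $n^{1/4}$.

Our main result, Theorem~\ref{thm:main}, gives such a bound for almost every transition structure and arbitrary emission probabilities bounded away from zero. No short history fixes the state of such a machine, but we prove that a \emph{signed combination} of histories of length $O(\log n)$ does. The closest earlier result is due to Cheng \cite{Cheng}, who learns random binary automata from labeled words with uniformly distributed symbols. Here there are no labels, and the symbols follow an unknown law that depends on the hidden state. One part of our proof extends Cheng's cancellation argument, as Section~\ref{sec:automata} explains.

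\section{Causal States and Spanning Histories}

A \emph{machine} over an alphabet $\A$ of size $k\ge2$ has finitely many states. In state $s$ it emits $a$ with probability $\theta(a|s)$ and moves to $T(s,a)$. Write $sw$ for the state reached from $s$ along a word $w$, and $P(w|s)$ for the probability of emitting $w$. We consider machines with a single closed communicating class $\Sc$, possibly periodic, started from the stationary law $\pi$. Thus $P(w)=\sum_s\pi(s)P(w|s)$. Distances between distributions are $L_1$ distances.

Merging the states of $\Sc$ that give every word the same probability produces the \emph{causal-state machine} \cite{TCeq}. To \emph{reconstruct} it is to find its labeled graph of positive-probability transitions, up to renaming the states. We use the following parameters.
\begin{itemize}
\item $H$ is a positive integer such that some state $s_0$ is reached from every state in expected time at most $H$.
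\item $q$ is a lower bound on the nonzero values of $\pi(s)\theta(a|s)$.
\item The causal states are \emph{$(\ell,\Delta)$-separated}, with $0<\Delta\le1$, if the laws they give to the next $\ell$ symbols are pairwise at least $\Delta$ apart.
\end{itemize}
Values of $H$ and $q$ remain valid when equivalent states are merged.

Let $M_w(s,s')=P(w|s)\mathbf 1[sw=s']$, and let $b_w$ be the row vector $\pi M_w$. Then $b_wM_v=b_{wv}$ and $P(wv)=\sum_sb_w(s)P(v|s)$. The posterior law of the state after $w$ is $b_w/P(w)$.

Say that histories of length $L\ge1$ \emph{span with constant $R\ge1$} if, for every word $u$, there is a vector $f_u$ such that
\begin{equation}\label{eq:span}
P(uv)=\sum_{|c|\le L}f_u(c)P(cv)\quad\text{for all }v,\qquad \|f_u\|_1\le RP(u).
\end{equation}
Linear representations of this kind underlie observable operator models \cite{Jaeger}, and bounded coefficients are central to \cite{KKMZ,LM}. For \eqref{eq:span} it is enough that each unit vector $e_s$, $s\in\Sc$, be a combination of the $b_c$, $|c|\le L$, with coefficients of $L_1$ norm at most $R$. CSSR assumes the special case in which $e_s$ is a multiple of a single $b_c$.

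Every $n$-state machine satisfies \eqref{eq:span} with $L=n$ and some finite $R$. Indeed, the spaces $\operatorname{span}\{b_c:|c|\le L\}$ grow strictly with $L$ until they stabilize, and the vectors $b_u/P(u)$ are bounded. The difficulty is to make $k^L$ and $R$ polynomial.

We will twice need a quantitative form of asymptotic synchronization (compare \cite{TCsync,Wie}). Put
\[
B_t(s,s')=\sum_{w\in\A^t:\;sw\ne s'w}\sqrt{P(w|s)P(w|s')},\qquad B_t=\max_{s,s'}B_t(s,s').
\]
Splitting words gives $B_{t+t'}\le B_tB_{t'}$, and $B_t\le1$. For a machine with at most $n$ states,
\begin{equation}\label{eq:sync}
\sum_{w\in\A^t}P(w)\bigl(1-\|b_w/P(w)\|_2^2\bigr)\le nB_t .
\end{equation}
To see this, write the left side as the sum of $\pi(s)P(w|s)\,\pi(s')P(w|s')/P(w)$ over all $w,s,s'$ with $sw\ne s'w$. Both factors in the numerator are at most $P(w)$, so each term is at most their geometric mean. Finally, $\sum_{s,s'}\sqrt{\pi(s)\pi(s')}\le n$.

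\section{Least-Squares Reconstruction}\label{sec:alg}

The algorithm takes $L,R,H$, a horizon $h$, and $\varepsilon,\delta\in(0,1/2)$. Its first two phases build a distribution $Q$ on $\A^h$, one symbol at a time. The third extracts the causal states from $Q$. Figure~\ref{fig:alg} gives pseudo-code. Unmarked vector norms are Euclidean.

\paragraph{Windows.} The data are read in windows separated by random waits. Let $U$ be uniform on $\{0,\dots,4H-1\}$, and let $\sigma$ be the time needed to reach $s_0$. Given the trajectory, $U$ can be coupled with a copy of $\sigma+U$ so that they differ with probability at most $\sigma/4H$. The law of the state at time $\sigma+U$ does not depend on the starting state. Hence one wait of length $U$ couples any two starting states with probability at least $1/2$. After $j$ independent waits, the next window can be coupled with a stationary window independent of the past, with failure probability at most $2^{-j}$. Taking $j$ logarithmic in $1/\delta$ and in the number of windows, we may treat the windows as independent and stationary.

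\paragraph{Chains.} Define
\[
m(v)=\bigl(P(cv)\bigr)_{|c|\le L},\qquad \bar m(v)=\bigl(m(v),(m(av))_{a\in\A}\bigr)\in\mathbb R^d .
\]
Write $x^0$ and $x^a$ for the corresponding blocks of a vector $x\in\mathbb R^d$. For $w=w_1\cdots w_J$, let $u_j=w_1\cdots w_j$ and $v_j=w_{j+1}\cdots w_J$. A \emph{chain} for $w$ is a sequence $x_1,\dots,x_J\in\mathbb R^d$ with
\[
x_j^0=x_{j+1}^{w_{j+1}}\qquad(1\le j<J).
\]
The chains form a linear space, which contains the \emph{true chain} $x_j=\bar m(v_j)$. The true chain has $x_J^0=m(\emptyset)$, and the $\emptyset$-coordinate of its block $x_1^{w_1}$ is $P(w)$.

The algorithm keeps an estimate $\hat m$ of $m(\emptyset)$, a matrix $\Sigma\succeq I$, and a factor $W$ with $W^\top W=\Sigma^{-1}$. Once $Q$ is defined on words shorter than $J$, set
\begin{equation}\label{eq:ls}
V(w)^2=\min_{\text{chains}}\Bigl\{\sum_{j=1}^JQ(u_{j-1})^2\|Wx_j\|^2+Q(u_{J-1})^2\|x_J^0-\hat m\|^2\Bigr\}.
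\end{equation}
Let $x$ be the minimizer, taking $x=0$ if $Q(u_{J-1})=0$. Our estimate $\tilde P(w)$ is the $\emptyset$-coordinate of $x_1^{w_1}$.

The residuals tell us what to measure next. Let $y_j(w)=Q(u_{j-1})Wx_j/V(w)$, or $0$ if $V(w)=0$. Its coordinates $y_{j,i}(w)$ lie in $[-1,1]$. For $j\le J$, $a\in\A$ and $i\le d$, put
\[
\zeta_{j,a,i}=\sum_{u\in\A^{j-1}}\ \sum_{v\in\A^{J-j}}Q(u)\,y_{j,i}(uav)\,\bar m(v).
\]
Each coordinate of this vector is the mean of an observable variable in $[-1,1]$. To sample it, draw $u$ from $Q$ and read a window of length $L+1+J-j$, whose last $J-j$ symbols form $v$. Then multiply $y_{j,i}(uav)$ by the indicator that the word indexing the coordinate immediately precedes $v$. We estimate the vectors $\zeta$ by sample means, and set
\[
\tau=\frac{\varepsilon}{100Rh^3kd},\qquad r=\lceil8d\log_2(2d/\tau)\rceil,\qquad \xi=\tau/\sqrt r .
\]

\begin{figure}[t]
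\fbox{\begin{minipage}{0.96\textwidth}
\textbf{I. Initialization.} Set $\Sigma\leftarrow I$ and $Q(\emptyset)\leftarrow1$. Estimate $m(\emptyset)$ by $\hat m$, to within $\tau$.

\medskip
\textbf{II. Prediction.} For $J=1,\dots,h$:
\begin{enumerate}
\item From new windows, estimate every $\zeta_{j,a,i}$ to within $\xi$.
\item If some estimate $\hat\zeta$ has $\|W\hat\zeta\|>\tau$, choose one, set $\Sigma\leftarrow\Sigma+\hat\zeta\hat\zeta^\top/\tau^2$, and return to step 1.
\item Store the current $W$. It defines $Q(ua)=Q(u)Q(a|u)$ for $|u|=J-1$, where $Q(a|u)\propto\max(\tilde P(ua),0)$. If all these weights vanish, $Q(\cdot|u)$ is uniform.
\end{enumerate}

\textbf{III. States.}
\begin{enumerate}
\item Read $\nu$ windows $ua$, with $|u|=t$ and $a\in\A$.
\item Attach to each of the $2\nu$ words $u$ and $ua$ the conditional law, under $Q$, of the next $\ell$ symbols.
\item Estimate all distances between these laws to within $\Delta/10$. Group words whose estimated distance is below $\Delta/2$.
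\item For each window, draw an edge labeled $a$ from the group of $u$ to that of $ua$. Mark the group of the last window as the current state.
\end{enumerate}
\end{minipage}}
\caption{The reconstruction algorithm.}\label{fig:alg}
\end{figure}

When the states are wanted, the algorithm also takes $q,\ell,\Delta$, and uses
\[
\nu=\Bigl\lceil\frac1q\ln\frac{100}q\Bigr\rceil,\quad
\varepsilon=\frac{\Delta}{8000\nu},\quad
t=\ell\Bigl\lceil\frac8{\Delta^2}\ln\frac1{q\varepsilon}\Bigr\rceil,\quad h=t+1+\ell .
\]
It runs all three phases $O(\log(1/\delta))$ times, allowing the estimates and couplings in each run a total failure probability of $1/100$. It then advances each marked state along the data to a common time, and returns the most frequent marked graph.

\subsection{Time Complexity}\label{sec:time}

We count real arithmetic operations, including square roots. The number of updates of $\Sigma$ is bounded by the determinant argument familiar from linear bandits \cite{APS}. Each update more than doubles $\det\Sigma$, and $\|\hat\zeta\|^2\le d$. After $r$ updates we would have
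\[
2^r<\det\Sigma\le(\operatorname{tr}\Sigma/d)^d\le(1+r/\tau^2)^d\le(2d/\tau)^{5d}<2^r .
\]
So there are fewer than $r$ updates, and at most $r+h$ rounds of estimation. By Hoeffding's inequality, $O(d\xi^{-2}\log(hkdr/\delta))$ windows per round make all the estimates accurate with probability at least $1-\delta/2$. Phases I and II therefore read
\begin{equation}\label{eq:N}
N=\operatorname{poly}(k^L,R,H,h)\;\varepsilon^{-2}\operatorname{polylog}(1/\varepsilon\delta)
\end{equation}
symbols.

The distribution $Q$ is never tabulated. Evaluating it, or sampling a continuation of a prefix, takes at most $kh$ least-squares problems in at most $hd$ variables. The running time thus also has the form \eqref{eq:N}.

In Phase III, distances are estimated by sampling, using
\[
\|Q'-Q''\|_1=2\,\mathbb E_{v\sim Q'}\max\bigl(1-Q''(v)/Q'(v),0\bigr).
\]
Marked deterministic graphs are compared by a search from the marked state, and malformed outputs are discarded. The whole reconstruction uses data and time polynomial in $k^L$, $R$, $H$, $\ell$, $1/q$, $1/\Delta$ and $\log(1/\delta)$. These cost bounds hold whether or not the supplied parameters are valid.

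\section{Convergence and Performance}

Our main result concerns machines of the following kind.
\begin{enumerate}
\item The alphabet size $k\ge2$ and a number $p>0$ are fixed.
\item The $n$ states have arbitrary emission distributions, subject to $\theta(a|s)\ge p$.
\item After $\theta$ is fixed, the $kn$ transitions $T(s,a)$ are drawn independently and uniformly.
\end{enumerate}
The learner knows $k$, $p$ and $n$, but neither $\theta$ nor $T$. ``With high probability'' refers to the choice of $T$, and means with probability tending to one as $n\to\infty$, uniformly in $\theta$.

\begin{theorem}\label{thm:main}
There is a constant $C=C(k,p)$ such that, with high probability, the machine has a single closed class and the following hold.
\begin{enumerate}
\item[(a)] Histories of length $\lceil C\ln n\rceil$ span with constant $n^C$, and we may take $H,1/q\le n^C$.
\item[(b)] For all $h,\varepsilon,\delta$, with probability at least $1-\delta$, the algorithm returns $Q$ with $\sum_{w\in\A^h}|Q(w)-P(w)|\le\varepsilon$. It uses $\operatorname{poly}(n,h)\,\varepsilon^{-2}\operatorname{polylog}(1/\varepsilon\delta)$ symbols and operations.
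\item[(c)] Given $\ell,\Delta$ for which the causal states are $(\ell,\Delta)$-separated, with probability at least $1-\delta$ the algorithm reconstructs the causal-state machine and identifies the current state. It uses $\operatorname{poly}(n,\ell,1/\Delta,\log(1/\delta))$ symbols and operations.
\end{enumerate}
\end{theorem}

Part (b) assumes nothing about how different the states are. For an instance of (c), suppose the emission distributions are themselves drawn independently from a fixed bounded density. With probability tending to one we can then take $\ell=1$ and $\Delta=n^{-3}$, so exact reconstruction takes time polynomial in $n$.

The algorithm also retains the asymptotic guarantee of \cite{SS} on all other machines, without the synchronization hypothesis.

\begin{theorem}\label{thm:all}
There are $c=c(k)>0$ and a choice of parameters depending only on $N$ and $k$ with the following property. On $N$ symbols from any machine with a single closed class, the algorithm runs in time $O(N)$. For all large $N$ it reconstructs the causal-state machine except with probability $\exp(-\lfloor N^c\rfloor)$, so almost surely it errs only finitely often. The emission probabilities are estimated with error $O_P(N^{-1/2})$.
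\end{theorem}

Both theorems use the following tool, which we prove in full.

\begin{proposition}\label{prop:alg}
If $L,R,H$ are valid, Phases I and II give $\|Q-P\|_1\le\varepsilon$ on $\A^h$ with probability at least $1-\delta$. If $q,\ell,\Delta$ are also valid, the full algorithm finds the causal-state graph and the current state with probability at least $1-\delta$.
\end{proposition}

Parts (b) and (c) of Theorem~\ref{thm:main} follow from part (a), Proposition~\ref{prop:alg} and Section~\ref{sec:time}.

For Theorem~\ref{thm:all}, set $R$, $H$, $\ell$, $1/q$, $1/\Delta$ and $\ln(1/\delta)$ all equal to $\lfloor N^c\rfloor$, and let $L=\lceil c\log_kN\rceil$. If $c$ is small, the cost is $o(N)$. For a fixed machine these values are eventually valid, and the Borel--Cantelli lemma applies. Once the graph and the current state are known, we track the state through the remaining data. The symbols emitted on successive visits to a state are independent draws from its emission distribution, and each state is visited with positive frequency. Their relative frequencies therefore have error $O_P(N^{-1/2})$.

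It remains to prove the proposition and Theorem~\ref{thm:main}(a).

\subsection{Correctness of the Algorithm}

Assume that all estimates have their stated accuracy, and consider the end of stage $J$ of Phase II.

\paragraph{The residuals are small.} The optimal residual in \eqref{eq:ls} is orthogonal to its difference from the residual of any other chain. Applying this to the true chain, and dividing by $V(w)$ when it is nonzero, gives
\[
V(w)\le\sum_jQ(u_{j-1})\langle y_j(w),W\bar m(v_j)\rangle+Q(u_{J-1})\tau .
\]
Since the stage has ended and $\|W\|\le1$, every $\|W\zeta_{j,a,i}\|$ is at most $\tau+\xi\le2\tau$. Summing over $w\in\A^J$,
\begin{equation}\label{eq:V}
\sum_wV(w)\le\sum_{j,a,i}(W\zeta_{j,a,i})_i+k\tau\le3hkd\tau .
\end{equation}

\paragraph{Small residuals give accurate probabilities.} Take $f_\emptyset=e_\emptyset$ in \eqref{eq:span}, and define $g_{u,a}\in\mathbb R^d$ by
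\[
\langle g_{u,a},x\rangle=\langle f_u,x^a\rangle-\langle f_{ua},x^0\rangle .
\]
The vector $g=g_{u,a}$ is orthogonal to every $\bar m(v)$, and hence to every $\zeta$. Therefore $g^\top\Sigma g\le(1+r\xi^2/\tau^2)\|g\|^2=2\|g\|^2$. Since $\|g\|^2\le2R^2P(u)^2$, we obtain
\[
|\langle g_{u,a},x\rangle|\le2RP(u)\|Wx\|\qquad\text{for all }x .
\]
Along the minimizing chain, telescoping gives
\[
\tilde P(w)-P(w)=\sum_{j=1}^J\langle g_{u_{j-1},w_j},x_j\rangle+\langle f_w,x_J^0-m(\emptyset)\rangle .
\]
Call $u$ \emph{good} if $P(u')\le2Q(u')$ for every prefix $u'$ of $u$, including $u$ itself. If $w=ua$ with $u$ good, the last two displays and Cauchy--Schwarz yield
\[
|\tilde P(w)-P(w)|\le4R\sqrt{J+1}\,V(w)+RP(w)\tau .
\]
By \eqref{eq:V}, the sum over these $w$ is at most $25Rh^2kd\tau=\varepsilon/4h$. Clipping and normalizing cost at most a factor of two, so
\[
\sum_{u\text{ good},\ |u|<h}P(u)\,\|Q(\cdot|u)-P(\cdot|u)\|_1\le\varepsilon/2 .
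\]

Let $P'$ follow the conditional laws of $Q$ while the prefix is good, and those of $P$ afterwards. Replacing one conditional law at a time gives $\|P'-P\|_1\le\varepsilon/2$. Let $\mathcal B$ be the event that some prefix is not good. The first such prefix $u$ has $P(u)>2Q(u)=2P'(u)$. Hence $P'(\mathcal B)\le P(\mathcal B)-P'(\mathcal B)\le\varepsilon/4$. The laws $P'$ and $Q$ agree outside $\mathcal B$, so $\|P'-Q\|_1\le\varepsilon/2$. Thus $\|P-Q\|_1\le\varepsilon$.

\paragraph{The states are correct.} The causal-state machine has at most $1/q$ states, and separation gives $B_\ell\le\sqrt{1-\Delta^2/4}\le e^{-\Delta^2/8}$. So the right side of \eqref{eq:sync} is at most $\varepsilon$ at lengths $t$ and $t+1$.

Consider a window of either length. The true law of the next $\ell$ symbols given the window is within $2\varepsilon$, in expectation, of their law given the state at its end. It is also within $2\varepsilon$, in expectation, of their conditional law under $Q$. By Markov's inequality, all $2\nu$ laws in Phase III are within $\Delta/10$ of those of the true states, except with probability $80\nu\varepsilon/\Delta=1/100$. In that case two words are grouped exactly when they ended in the same state.

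Every edge occurs as the last step of some window, except with probability $q^{-1}e^{-q\nu}\le1/100$. Each run therefore succeeds with probability at least $0.9$, whatever happened earlier. The majority vote completes the proof of Proposition~\ref{prop:alg}.\qed

\subsection{Exploring a Random Machine}

We turn to Theorem~\ref{thm:main}(a). Implied constants depend only on $k$ and $p$, and $n$ is large. We use two known facts, each of which holds with high probability.
\begin{itemize}
\item Every two states are sent to a common state by some word of length at most $3\log_2n$ \cite[Theorem 1.3]{Mar}. This is proved for two letters, and so holds for $k\ge2$.
\item Every finite directed distance in the transition graph is $O(\log n)$ \cite[Theorem 1.1]{ABP}.
\end{itemize}
Let the integer $\lambda=O(\log n)$ bound both lengths, and put $\kappa=p^\lambda=n^{-O(1)}$. The first fact makes the closed class $\Sc$ unique. The second lets us take $H=\lceil\lambda/\kappa\rceil$ and $q=p\kappa/n$, since some state has stationary mass at least $1/n$.

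Call a row vector on $\Sc$ \emph{accessible} if it equals $\sum_wc_wb_w$, where the words have length $O(\log n)$ and $\sum|c_w|\le n^{O(1)}$. It suffices to find one state $s\in\Sc$ and one accessible $y$ with
\begin{equation}\label{eq:goal}
\|y-e_s\|_1\le\kappa/2 .
\end{equation}
Indeed, for each $s'\in\Sc$ choose $v$ with $sv=s'$ and $|v|\le\lambda$. Then $yM_v/P(v|s)$ is accessible and within $1/2$ of $e_{s'}$. The matrix with these rows has an inverse whose rows have $L_1$ norm at most $2$. So every $e_{s'}$ is accessible, which gives \eqref{eq:span}.

We prove \eqref{eq:goal} by revealing $T$ gradually, in the manner of \cite{BS}. In a \emph{pair walk}, two walkers start at distinct states and read the same $O(\log n)$ symbols. Given the past, each symbol has probability at least $\rho=p/2$. The walk is stopped if the walkers meet, and it may also be stopped at random. At one prescribed step it may instead \emph{jump}, meaning that each walker moves to an independent uniform state without consulting $T$. We run at most two pair walks, one after the other, from the same starting pair.

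A step is \emph{fresh} if it is a jump or uses a transition not yet revealed. A \emph{collision} is a fresh step landing on a state already seen. For fixed $j$,
\begin{equation}\label{eq:coll}
\Pr(\text{at least $j$ collisions})=O\bigl((\log^2n/n)^j\bigr).
\end{equation}
A state is \emph{full} if all its transitions have been revealed. A \emph{trap} is a nonempty set of full states closed under $T$.

\begin{lemma}\label{lem:fresh}
Fix one of the current walkers, and condition on any history with at least $100$ steps remaining. With probability at least $\rho^{100}$, within the next $100$ steps this walker takes a fresh step, or the walk is stopped, or there have been five collisions, or a trap exists.
\end{lemma}

\begin{proof}
After a fresh step that is not a collision, a walker stands on a state with no revealed transitions, so its next step is fresh too. Fresh steps therefore come in runs, each of which ends in a collision or is the walker's latest run. While there are at most four collisions, the four walkers make at most eight runs. Only the first step of a run can leave a state that already has a revealed transition. Hence at most eight states are full.

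If there is no trap, the walker can reach a state that is not full in at most eight steps, and then take a fresh step. Its partner can spoil this plan only by making the target full, which happens at most eight times. Replanning each time gives a strategy of at most $81$ steps. The symbols follow it with probability at least $\rho^{100}$.
\end{proof}

Let $\gamma=\gamma(k,p)\le p/2$ be the positive constant chosen in Section~\ref{sec:conc}. Call $\theta$ \emph{concentrated} if, for some distribution $\theta_0$ on $\A$, at most $\gamma n$ states have $\|\theta(\cdot|s)-\theta_0\|_1>\gamma$. Otherwise call it \emph{dispersed}. Which case holds does not depend on $T$.

\subsection{Dispersed Emissions}

Consider the pair walk that, at $(s,s')$, reads $a$ with probability $\sqrt{\theta(a|s)\theta(a|s')}\ge p$. It is stopped with the remaining probability, which is at least $\|\theta(\cdot|s)-\theta(\cdot|s')\|_1^2/8$. Given $T$, it survives $t$ steps with probability $B_t(s,s')$.

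A fresh step lands on a uniform state, independently of the partner's new state. With probability at least $\gamma$, the two emission distributions are then more than $\gamma$ apart. By Lemma~\ref{lem:fresh}, each block of $101$ steps has conditional probability at least $\rho^{100}\gamma^3/8$ of ending with the walk stopped, five collisions, or a trap of at most eight states.

Let $\mathcal E$ be the event that $T$ has no closed set of at most eight states. Its complement has probability at most $\sum_{j=1}^8\binom nj(j/n)^{kj}=O(1/n)$. By \eqref{eq:coll}, for a suitable $t=O(\log n)$,
\[
\mathbb E\bigl[B_t(s,s')\mathbf 1_{\mathcal E}\bigr]\le n^{-4}\qquad\text{for all }s,s'.
\]
Markov's inequality and a union bound give $B_t\le1/n$ with high probability, and then $B_{jt}\le n^{-j}$.

By \eqref{eq:sync}, some word $w$ of length $jt$ has a posterior with an entry at least $1-n^{1-j}$. Also $P(w)\ge p^{jt}$. For a large constant $j$, the vector $y=b_w/P(w)$ is accessible and satisfies \eqref{eq:goal}.

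\subsection{Concentrated Emissions}\label{sec:conc}

Now the emissions may say almost nothing about the state. We work with the matrices $b_w^\top b_w$, and find a combination of them whose off-diagonal entries nearly cancel while its diagonal survives.

Call the at most $\gamma n$ exceptional states \emph{odd}. We have $\theta_0(a)\ge\rho$. The ratio $\omega(s,a)=\theta(a|s)/\theta_0(a)$ is at most $1/\rho$ at odd states, and at most $1+\gamma/\rho$ elsewhere. Write $\theta_0(w)$ for the product probability of a word.

The constants are chosen in the following order. First let $t=\lceil C_1\ln n\rceil$, with $C_1\ge3$ so large that $(1-\rho^{100})^{\lfloor t/200\rfloor}\le n^{-3}$. Next choose $\alpha>0$ with $\rho^{-3\alpha t}\le n^{1/40}$. Finally choose $\gamma\le p/2$ with $(1+\gamma/\rho)^{t+1}\le n^{1/40}$ and $2k\gamma^\alpha\le1/2$.

Call a word \emph{plain} if no block of $\lceil(\ln n)^{3/4}\rceil$ consecutive symbols in it has a period of at most $\sqrt{\ln n}$.

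\begin{lemma}\label{lem:weight}
With high probability, the product of $\omega$ is at most $n^{1/20}$ along every walk of at most $t+1$ steps that spells a plain word.
\end{lemma}

\begin{proof}
It is enough to show that such a walk takes at most $3\alpha t$ steps from odd states. Call a cycle \emph{short} if its length is at most $\sqrt{\ln n}$. We use three first-moment bounds.

The expected number of simple cycles of length $j$ with at least $\alpha j$ odd states is at most $(2k\gamma^\alpha)^j\le2^{-j}$. So with high probability all such cycles are short.

The expected number of simple paths of at most $t+1$ steps with at least $\alpha t$ odd states is $O(n(2k\gamma^\alpha)^t)=o(1)$.

The expected number of connected subgraphs with $j$ edges and $j-1$ vertices, ignoring direction, is at most $j^4(8k)^j/n$. (Choose a spanning tree, two further edges, and the directions and labels.) So for some $c_1>0$, with high probability no connected subgraph with at most $c_1\ln n$ edges has more edges than vertices.

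Decompose the walk into a simple path and simple cycles. The path and the cycles that are not short contribute at most $\alpha(2t+1)$ steps from odd states. By the third bound, short cycles are disjoint. A maximal stretch of steps along their edges therefore circles a single cycle, and has length at most $\lceil(\ln n)^{3/4}\rceil$ because the word is plain. The cycles of two successive stretches, together with the steps between them, form a connected graph with more edges than vertices. The stretches are thus at least $c_1\ln n-2\sqrt{\ln n}$ steps apart. So there are $O(1)$ of them, and they contribute $o(t)$ steps.
\end{proof}

Let $\Wc$ consist of the plain words of length $t+1$ followed by plain words of length $t$. On ordered pairs of all $n$ states, define
\[
K_0=\sum_{w\in\Wc}\theta_0(w)^{-1}M_w\otimes M_w .
\]

\begin{lemma}\label{lem:rank}
With high probability, the restriction of $K_0$ to pairs of distinct states is within $n^{-1/5}$, in Frobenius norm, of a matrix of rank at most one with entries at most $n^{O(1)}$.
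\end{lemma}

\begin{proof}
A \emph{route} is a word $w\in\Wc$ together with two arbitrary state sequences $s_0,\dots,s_{2t+1}$ and $s'_0,\dots,s'_{2t+1}$, where $s_i\ne s'_i$ for all $i$. Its weight is $\theta_0(w)$ times four products of $\omega$, one for each sequence and each of the two parts of $w$. We cap each product at $n^{1/20}$. These weights do not depend on $T$.

Let $I$ indicate that the two \emph{middle} steps, from time $t$ to $t+1$, agree with $T$. Let $I'$ indicate that all the other steps do. On the event of Lemma~\ref{lem:weight}, an entry of the restriction is the sum of $\text{weight}\cdot I'I$ over routes with the given ends. If $I$ is replaced by $n^{-2}$, this sum factors into a function of the initial pair times a function of the final pair. That gives the matrix of rank at most one. Let $E_0$ be the difference, defined for every $T$ by summing $\text{weight}\cdot I'(I-n^{-2})$.

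Expand $\mathbb E\|E_0\|_F^2$ over two routes with the same ends. Suppose the first route's states $s_t$ and $s'_t$ each occur only once in the four sequences. Then its factor $I-n^{-2}$ has mean zero and is independent of the other factors, so the term vanishes. In the remaining terms, use $|I-n^{-2}|\le I+n^{-2}$ for both routes. A factor $n^{-2}$ describes a jump. There are fewer than $n^2$ starting pairs and eight capped products, so
\begin{equation}\label{eq:second}
\mathbb E\|E_0\|_F^2\le4n^{2+2/5}\max\Pr(\mathcal F).
\end{equation}
Here we run two pair walks of length $2t+1$, with independent symbols of law $\theta_0$. The maximum is over the starting pair and over whether each walk jumps at the middle step. The event $\mathcal F$ is that neither walk is stopped, both end at the same ordered pair, and one of the first walk's time-$t$ states is visited twice in all.

We claim that $\Pr(\mathcal F)=O(\log^6n/n^3)$. By \eqref{eq:coll} we may suppose there are at most two collisions.

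Suppose first that a trap with $j$ states appears. At most $j-1$ of its $kj$ transitions discovered their targets, so there are at least $(k-1)j+1$ collisions. This forces $j=1$ and $k=2$, with both collisions being loops at one state. The other fresh steps form two disjoint trees rooted at the starting states. In the tree without the loops, two walkers can end together only by following the same transitions. So $\mathcal F$ requires the two words to coincide, which has probability at most $(1-\rho)^{2t+1}\le n^{-3}$.

Now suppose there is no trap. By Lemma~\ref{lem:fresh}, outside an event of probability $4n^{-3}$, each walker of the second pair takes a fresh step among its first $\lfloor t/2\rfloor$ steps and another among its last $\lfloor t/2\rfloor$. On $\mathcal F$ each ends at a state already seen, so each has a collision in its last $\lfloor t/2\rfloor$ steps. These are the only two collisions. Consequently the first pair traces two disjoint simple paths.

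Each walker of the second pair therefore follows its predecessor for fewer than $t/2$ steps, and then passes through new states until its collision. After that it takes fewer than $t/2$ steps. None of them is fresh, since a fresh step would force another collision. It could visit a time-$t$ state of the first pair only at or after its collision. But from such a state the revealed transitions lead only along the first pair's path, whose end is $t+1$ steps away. So $\mathcal F$ cannot occur, and the claim follows.

By \eqref{eq:second}, $\mathbb E\|E_0\|_F^2=O(n^{-3/5}\log^6n)$. Markov's inequality finishes the proof.
\end{proof}

The rest of the argument is deterministic. Restrict all matrices to pairs in $\Sc$, and put
\[
K=K_0+\eta\sum_{|v|\le\lambda}M_v\otimes M_v,\qquad \eta=n^{-2}k^{-\lambda-1}.
\]
The added term has Frobenius norm at most $1/n$. Equal states stay equal, so, listing distinct pairs first,
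\[
K=\begin{pmatrix}A&Y\\0&D\end{pmatrix}.
\]

Every entry of $D$ lies between $\eta\kappa^2$ and $n^{O(1)}$. From any state, the machine emits a word outside $\Wc$ with probability at most
\[
(2t+1)\sqrt{\ln n}\,(1-p)^{(\ln n)^{3/4}-\sqrt{\ln n}}=o(1).
\]
By Cauchy--Schwarz, each row sum of $D$ is at least
\[
\sum_{w\in\Wc}P(w|s)^2/\theta_0(w)\ge P(\Wc|s)^2\ge1/2 .
\]
Divide $K$ by the Perron root of $D$, which lies in $[1/2,n^{O(1)}]$, and keep the same notation. Then $D\psi=\psi$ for a positive vector $\psi$ with maximum $1$. The lower bound on the entries of $D$ gives $\psi\ge n^{-O(1)}$. Lemma~\ref{lem:rank} gives
\[
A=\mathbf a\mathbf c^\top+E,\qquad\|E\|\le4n^{-1/5},\qquad\|\mathbf a\|,\|\mathbf c\|\le n^{O(1)} .
\]

\paragraph{Distinct pairs lose mass.} Let $\Phi(s,s')=\sqrt{\psi(s)\psi(s')}$. Since $K$ is a nonnegative combination of the matrices $M_w\otimes M_w$, Cauchy--Schwarz gives $K\Phi\le\Phi$. Every distinct pair is merged by a word of length at most $\lambda$, so every entry of $Y\psi$ is at least $n^{-O(1)}$. Hence $A\Phi\le(1-n^{-O(1)})\Phi$ on distinct pairs. It follows that $(I-A)^{-1}=\sum_iA^i$ exists, with entries in $[0,n^{O(1)}]$. The vector $\Psi=((I-A)^{-1}Y\psi,\ \psi)$ therefore satisfies
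\begin{equation}\label{eq:Psi}
K\Psi=\Psi,\qquad0\le\Psi\le n^{O(1)},\qquad(\pi\otimes\pi)\Psi\ge\sum_s\pi(s)^2\psi(s)\ge n^{-O(1)} .
\end{equation}

\paragraph{A polynomial that cancels $A$.} On the complex disk $|z|\le n^{1/6}$, the functions
\[
G(z)=(I-zE)^{-1},\qquad\varphi(z)=1-z\,\mathbf c^\top G(z)\mathbf a=\sum_i\varphi_iz^i
\]
are analytic and bounded by $n^{O(1)}$. Near zero, the Sherman--Morrison formula gives
\[
\varphi(z)(I-zA)^{-1}=\varphi(z)G(z)+z\,G(z)\mathbf a\mathbf c^\top G(z).
\]
The coefficient of $z^j$ on the left is $\chi_j(A)$, where $\chi_j(x)=\sum_{i\le j}\varphi_ix^{j-i}$. The right side is analytic and bounded by $n^{O(1)}$ on the whole disk. By Cauchy's estimates,
\begin{equation}\label{eq:chi}
\|\chi_j(A)\|\le n^{O(1)-j/6},\qquad|\chi_j(1)-\varphi(1)|\le n^{O(1)-j/6},
\end{equation}
with implied constants independent of $j$. Also, the matrix determinant lemma gives
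\[
\varphi(1)=\frac{\det(I-A)}{\det(I-E)}=\frac1{1+\mathbf c^\top(I-A)^{-1}\mathbf a},
\]
so $|\varphi(1)|\ge n^{-O(1)}$.

\paragraph{Isolating a state.} Regard $Z=(\pi\otimes\pi)\chi_j(K)$ as a matrix on $\Sc\times\Sc$. Expanding the powers of $K$ gives
\[
Z=\sum_wc_w\,b_w^\top b_w,\qquad|w|=O(j\log n),\qquad\sum_w|c_w|\le n^{O(j)} .
\]
Because $K$ is block triangular, the off-diagonal part of $Z$ is the off-diagonal part of $\pi\otimes\pi$ multiplied by $\chi_j(A)$. By \eqref{eq:chi}, its entries have absolute value at most $n^{C_2-j/6}$, with $C_2$ independent of $j$. On the other hand,
\[
\sum_{s,s'}Z(s,s')\Psi(s,s')=\chi_j(1)\,(\pi\otimes\pi)\Psi .
\]
By \eqref{eq:Psi} and \eqref{eq:chi}, there is thus a constant $C_3$ such that, for every sufficiently large constant $j$, some $s$ has $|Z(s,s)|\ge n^{-C_3}$. The row
\[
y=\frac{Z(s,\cdot)}{Z(s,s)}=\sum_w\frac{c_wb_w(s)}{Z(s,s)}\,b_w
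\]
is accessible, and $\|y-e_s\|_1\le n^{1+C_2+C_3-j/6}$. A large enough constant $j$ gives \eqref{eq:goal}. This proves Theorem~\ref{thm:main}.\qed

\section{Comparison with Previous Methods}

\subsection{State Splitting and Exhaustive Search}

CSSR needs histories of length at least $\Lambda$ \cite{SS}. Suppose the emission distributions in Theorem~\ref{thm:main} are distinct, so that the causal states are the elements of $\Sc$. Then $\Lambda>n^{1/4}$ with high probability, by a variant of the folklore argument sketched in \cite{Mar}.

Let $j=\lfloor n^{1/4}\rfloor$. With high probability $|\Sc|\ge0.7n$ \cite{CD}, so by symmetry $\Sc$ contains at least half of the states $1,\dots,j$. Follow a fixed word of length $j$ from these $j$ states. If it synchronizes $\Sc$, there are at least $i=\lceil j/2\rceil-1$ collisions. There are at most $j^2$ fresh steps, each colliding with conditional probability at most $j(j+1)/n$. The probability of $i$ collisions is therefore at most $(2e/i)^i=o(k^{-j})$. A union bound over words completes the argument.

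On these machines, then, CSSR's time bound is $\exp(\Omega(n^{1/4}))$, and each synchronizing history has probability $\exp(-\Omega(n^{1/4}))$. Our data and time bounds are polynomial.

Weinberger and Feder \cite{WF} obtain consistency for aperiodic machines without synchronizing words, by a penalized search over machines. Wieczy\'nski \cite{Wie} proves that a minimum-distance estimator is consistent on classes with prescribed bounds. That paper leaves open an efficient search, convergence rates, and a single estimator for all finite machines. Theorem~\ref{thm:all} supplies the last two. Theorem~\ref{thm:main} replaces the search by a polynomial-time procedure for almost every transition structure. Some restriction on the structure appears unavoidable, since worst-case automata encode noisy parity \cite{Kearns}.

\subsection{State Merging and Spectral Methods}

Clark and Thollard \cite{CT} learn probabilistic deterministic automata in polynomial time. They need independent strings from a fixed initial state, and a distinguishability gap. Theorem~\ref{thm:main}(b) needs neither.

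The guarantees for spectral learning \cite{HKZ} depend on the least singular value of a matrix of past--future probabilities. Under our hypotheses this can be arbitrarily small. The results of \cite{SKLV} for overcomplete hidden Markov models assume a well-conditioned transition matrix and random emissions. The algorithms of \cite{KKMZ,LM} work with spanning sets of histories, as ours does, but may request samples conditioned on histories of their choice. Ours only observes.

\subsection{Random Automata}\label{sec:automata}

Freund et al.\ \cite{Freund} learn automata with arbitrary transitions and random, noiselessly observed labels. Cheng \cite{Cheng} learns binary automata with random transitions and arbitrary labels, from uniformly random words.

Cheng's key step averages $b_w^\top b_w$ over words of two consecutive lengths, and subtracts the averages to isolate $\operatorname{diag}(\pi)$. The idea of cancelling distinct pairs, and of controlling them by a second moment over two pair walks, belongs to that work. There the pair operator is stochastic and both marginals equal $\pi$. Neither property survives when the symbol probabilities depend on the state, and the weights of paths can then differ by powers of $n$. The division into dispersed and concentrated emissions, Lemmas~\ref{lem:weight} and~\ref{lem:rank}, and the Perron-vector argument deal with this, for every fixed alphabet. Cheng's labels may be chosen after the transitions, whereas our emission probabilities must be fixed first.

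\section{Conclusion}

For any emission probabilities bounded away from zero and almost every transition structure, histories of logarithmic length span all predictive distributions with polynomially bounded coefficients. One trajectory of polynomial length then suffices to learn the process in polynomial time, and to recover its causal states whenever they are polynomially separated. The same procedure is consistent for every finite machine. The exponents in our proof are very large, and we make no claim about practical performance.

Two questions remain. (1) Does almost every transition structure work for all emission probabilities simultaneously, including those chosen after seeing it? (2) Can the lower bound $p$ be removed, so that the polynomial guarantee covers processes with forbidden words?

\end{document}
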